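# Near-Optimal Moderator Selection with Dependent Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A moderator is a categorical feature that changes the regression of a target on other variables. Wang and Yao showed that selecting moderators is a submodular problem when the candidates are independent and only the intercept is moderated. For dependent candidates, submodularity can fail completely. We show that the problem can still be solved almost optimally, with no restriction on the interactions. Our algorithm repeatedly samples a feature in proportion to its Shapley effect, using $O(\log m)$ evaluations of the fitting error per step among $m$ candidates. Take any $k$ features, each with total conditional correlation at most $\eta$ with the remaining candidates. The algorithm comes within a factor $1+\delta$ of their error after $(1+\eta)(1+2\eta)(1+1/\delta)k$ steps in expectation. For dense dependence with bounded concurvity, it approximates the penalized objective within $k^{o(1)}$. Finally, we locate the limit of efficient selection for bounded-degree Ising models. Below the tree uniqueness threshold, $O(k/\delta)$ features suffice. Above it, selection within a polynomial factor is NP-hard, even when the features are easy to sample.

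## 1 Introduction

Regression models in social science often have coefficients that differ between groups. The categorical variables defining these groups are called moderators. When they are unknown, the analyst must choose a few of them from a long list. This is difficult for two reasons. Interactions can make a set of features useful although none of its proper subsets is. Correlation can make a feature look useful when it only stands in for another.

Wang and Yao [22] proposed minimizing the fitting error plus a penalty on the number of moderators. They proved that this objective is submodular for independent candidates without continuous features. Their aim was to handle correlated candidates and continuous features, and for those cases they gave simulations. We ask how much dependence efficient moderator selection can tolerate.

We give three answers, all based on one algorithm.

1. **Summable dependence.** If each of $k$ features has bounded total conditional correlation with the other candidates, then $O(k/\delta)$ selected features match their error up to a factor $1+\delta$ (Theorem 2). The bound need not be small, and perfect correlations are allowed.
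2. **Dense dependence.** Under bounded concurvity, a nonparametric condition number, $O(k^{1+\gamma})$ features match their error up to a constant factor, for every $\gamma>0$ (Theorem 3). A constant loss is unavoidable for methods that only evaluate errors (Proposition 1).
3. **A sharp threshold.** For Ising models with degree at most $\Delta$ and couplings at most $\beta$, selection passes from nearly optimal solvability to polynomial inapproximability at $(\Delta-1)\tanh\beta=1$ (Theorem 4).

The first answer rests on a dimension-free inequality for Shapley effects of dependent inputs (Theorem 1).

**Example 1.** *Let $U_1,\dots,U_k,V_1,\dots,V_n$ be independent uniform signs, with $k,n\ge2$. The candidates are the $V_j$ and two copies of each $U_i$. The penalty per feature is $\lambda$, and*
$$y=U_1\cdots U_k+\sqrt{2\lambda}\,V_1\cdots V_n .$$
*No single feature lowers the error, so greedy forward selection has no signal. The backward elimination of [22] keeps every $V_j$, since deleting one costs $2\lambda$, although deleting all of them costs the same. Deleting either copy of $U_1$ costs nothing and deleting both costs $1$, so no submodular function approximates the error within any multiplicative factor. Our algorithm reaches error at most $4\lambda$ within $12k$ steps in expectation, for every $n$.*

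## 2 Related Work

### 2.1 Greedy and submodular selection

For linear regression, greedy selection has approximation guarantees under eigenvalue conditions [13, 7]. These use the fact that a useful set contains an individually useful feature, which fails under interactions. The nonparametric forward selection of [1] makes an assumption of this kind. For uniform bits, [2] uses submodular minimization to test whether a function is close to depending on few coordinates.

### 2.2 Shapley effects

Shapley effects divide explained variance among possibly dependent inputs [14, 20]. They have been used to select features [6] and to test redundancy [23], and their suitability for selection has been questioned [8]. Under independence they lie in the core of the explained-variance game, by [18].

The closest earlier algorithm is that of Iyer, Tal and Whitmeyer [12]. For uniform bits, they sample coordinates by normalized influence, which there equals the Shapley effect, and count hits on an optimal set. We borrow that strategy. Its analysis uses the Fourier expansion, and our contribution is to replace this step under dependence. We know of no earlier guarantee of this type that allows both dependent features and arbitrary interactions.

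Our pairwise coefficients are a version of Peyre's subjective correlations [15], and the first half of Lemma 1 is in the spirit of his tensorization bounds. Binary search for a relevant variable is classical [3].

### 2.3 Computational phase transitions

The uniqueness threshold governs approximate counting [21, 19, 4], and a phase transition for learning to sample from Ising models is studied in [17]. We use the recursion of [21] and the gadgets of [19, 4]. Our hard instances can be sampled efficiently, so their difficulty lies in choosing the features.

## 3 Problem Formulation

An observation consists of categorical features $Z=(Z_1,\dots,Z_m)$, continuous features $X\in\mathbb R^l$ and a target $y$. We assume that $X$ and $y$ are square integrable. Taking $X\equiv1$ gives the analysis of variance, that is, fully nonparametric regression on $Z$.

### 3.1 Optimal Moderator Selection Formulation

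For $S\subseteq[m]$, let $H_S\subseteq L^2$ be the space of predictors $w(Z_S)^\top X$, where $w$ is an arbitrary function. Let $P_S$ be the orthogonal projection onto $H_S$, and put $F=P_{[m]}y$. The fitting error and the excess error are
$$f(S)=\|y-P_Sy\|^2,\qquad r(S)=f(S)-f([m])=\|F-P_SF\|^2 .$$
The population objective of [22] is, up to an additive constant,
$$\min_S\; r(S)+\lambda|S|. \tag{1}$$
A multiplicative guarantee for $r$ implies the same guarantee for $f$.

As in [22], the algorithm accesses the data by evaluating errors. Each evaluation returns a number $\hat r(S)$ within $\xi\ge0$ of $r(S)$, and its error may be adversarial. If $X\equiv1$, then $f(S)=\frac12\mathrm E(y-y')^2$, where $y,y'$ are independent observations sharing the same $Z_S$. If $\mathrm E[XX^\top\mid Z]=I$, then $\|P_Sy\|^2=\mathrm E[yy'X^\top X']$. For bounded data, $O(\xi^{-2}\log(1/\zeta))$ such matched pairs therefore give an evaluation with failure probability $\zeta$.

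We do not claim efficient selection from passive samples alone. Even for independent features, that task contains the sparse noisy parity problem.

### 3.2 Conditional Correlations and Shapley Effects

Write $S+j$ and $S-j$ for adding and removing $j$. The operator
$$\nabla_j^S=P_{S+j}-P_{S-j}$$
is an orthogonal projection, and it does not depend on whether $j\in S$. For $i\ne j$ and nonempty $A\subseteq[m]$, define
$$\rho_{ij}=\max_{S\not\ni i,j}\|\nabla_i^S\nabla_j^S\|,\qquad \eta(A)=\max_{i\in A}\sum_{j\notin A}\rho_{ij}.$$

When $X\equiv1$, $\rho_{ij}$ is the largest maximal correlation of $Z_i$ and $Z_j$ within a stratum $\{Z_S=z_S\}$. For binary features, this is the largest absolute conditional correlation. The same description holds whenever $\mathrm E[XX^\top\mid Z]$ is a nonzero constant matrix, because $H_S$ is then an orthogonal sum of copies of $L^2(Z_S)$. Only pairs with exactly one member in $A$ enter $\eta(A)$.

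Given $S$, order $[m]\setminus S$ uniformly at random. Let $B_j$ consist of $S$ and the indices preceding $j$. Let $S^{(q)}$ be the random superset of $S$ that omits each other index independently with probability $q$. For $g\in H_{[m]}$ and $j\notin S$, the Shapley effect is
$$\phi_j^S(g)=\mathrm E\|\nabla_j^{B_j}g\|^2=\int_0^1\mathrm E\|\nabla_j^{S^{(q)}}g\|^2\,dq. \tag{2}$$
The second expression follows by generating the order from independent uniform arrival times. We abbreviate $\phi_j^S=\phi_j^S(F)$.

Since $\sum_{j\notin S}\nabla_j^{B_j}=P_{[m]}-P_S$, taking expectations and using Cauchy–Schwarz gives
$$\sum_{j\notin S}\phi_j^S(g)=\|g-P_Sg\|^2,\qquad \langle F,g-P_Sg\rangle\le\sum_{j\notin S}\sqrt{\phi_j^S\,\phi_j^S(g)}. \tag{3}$$

## 4 Solving the Optimal Moderator Selection Problem

We first treat summable dependence, and then dense dependence. Throughout, $A$ is an arbitrary comparison set of size $k\ge1$, unknown to the algorithm. We relabel so that $A=[k]$.

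### 4.1 A special case analysis: summable dependence

Put $\eta=\eta(A)$, and for $j\notin A$ put $c_j=\sum_{i\in A}\rho_{ij}$. We give each feature a weight that measures its closeness to $A$:
$$a_j=\begin{cases}1,&j\in A,\\ \min(1,2c_j),&j\notin A.\end{cases}$$
The total weight satisfies
$$W:=\sum_j a_j\le(1+2\eta)k. \tag{4}$$

Under dependence, a function of $Z_A$ can assign positive Shapley effects to features outside $A$. The next lemma limits how far these effects spread.

**Lemma 1.** *Let $g\in H_{S\cup A}$ and $T\supseteq S$. For $i\in A$, put $d_i(T)=(P_{T\cup[i]}-P_{T\cup[i-1]})g$. If $j\notin S\cup A$ and $c_j\le\frac12$, then*
$$\|\nabla_j^Tg\|\le\frac43\sum_{i\in A}\rho_{ij}\|d_i(T)\|,$$
*whether or not $j\in T$.*

The proof is in the Appendix. The case $j\in T$ is essential. Using only $j\notin T$ would introduce a factor $1/q$ in (2), and the resulting bound would depend on the order of the interactions.

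**Theorem 1.** *For every $S\subseteq[m]$,*
$$f(S)-f(S\cup A)\le(1+\eta)\sum_{j\notin S}a_j\phi_j^S .$$

*Proof.* Let $g=(P_{S\cup A}-P_S)F$. Then $P_Sg=0$ and
$$\langle F,g\rangle=\|g\|^2=f(S)-f(S\cup A).$$
All sums over $j$ below are restricted to $j\notin S$. If $a_j=0$, Lemma 1 gives $\phi_j^S(g)=0$. If $0<a_j<1$, then $a_j=2c_j$, and Lemma 1 with Cauchy–Schwarz gives
$$\frac{\|\nabla_j^Tg\|^2}{a_j}\le\frac89\sum_{i\in A}\rho_{ij}\|d_i(T)\|^2\qquad\text{for every }T\supseteq S.$$
The vectors $d_i(T)$ are projections of $g$ onto mutually orthogonal spaces, and they do not depend on $j$. Summing over $j$ yields
$$\sum_{j:\,0<a_j<1}\frac{\|\nabla_j^Tg\|^2}{a_j}\le\eta\sum_{i\in A}\|d_i(T)\|^2\le\eta\|g\|^2 .$$
Set $T=S^{(q)}$, take expectations and integrate over $q$. By (3), the features with $a_j=1$ have total Shapley effect at most $\|g\|^2$. Hence
$$\sum_{j:\,a_j>0}\frac{\phi_j^S(g)}{a_j}\le(1+\eta)\|g\|^2 .$$
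The inequality in (3) and Cauchy–Schwarz now give
$$\|g\|^4\le\Big(\sum_ja_j\phi_j^S\Big)(1+\eta)\|g\|^2 .\qquad\square$$

### 4.2 Solution to the special case

Theorem 1 says that while $A$ offers a substantial improvement, a feature drawn in proportion to its Shapley effect has substantial expected weight. By (4), this cannot continue for long.

We can draw such a feature without computing any Shapley effect. Along a random order the excess error decreases from $r(S)$ to $0$. We choose a uniform level in this range and find the feature at which the error crosses it.

**Algorithm 1** Shapley forward selection

**Input:** An evaluator $\hat r$ with error at most $\xi$, and a number of rounds $T\le m$
**Output:** Nested sets $S_0,\dots,S_T$

```
S_0 ← ∅
for t = 0, ..., T−1 do
    draw u uniformly from [0, r̂(S_t) + ξ]
    draw a uniform order j_1, ..., j_n of [m] \ S_t
    lo ← 0;  hi ← n
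    while hi − lo > 1 do
        p ← ⌊(lo + hi)/2⌋
        if r̂(S_t ∪ {j_1, ..., j_p}) > u then lo ← p else hi ← p
    S_{t+1} ← S_t ∪ {j_hi}
```

Each round uses at most $\lceil\log_2m\rceil+1$ evaluations. In the analysis we let the path run to $S_m=[m]$.

**Theorem 2.** *Let $\Gamma=(1+\eta)(1+2\eta)$ and $\delta>0$. Let $\tau$ be the first $t$ such that*
$$r(S_t)\le(1+\delta)\big(r(A)+4\Gamma k\xi\big).$$
*Then*
$$\mathrm E\tau\le\Gamma(1+1/\delta)\,k .$$
*Moreover, $\tau\le2\Gamma(1+1/\delta)(k+\ln(1/\zeta))$ with probability at least $1-\zeta$.*

*Proof.* Consider a round that starts from $S$ before time $\tau$. For a fixed order, write $r_p=r(S\cup\{j_1,\dots,j_p\})$. If $r_p+\xi<u<r_{p-1}-\xi$, every comparison in the search is correct and $j_p$ is selected. The range of $u$ contains $[0,r(S)]$ and has length at most $r(S)+2\xi$. Averaging over the order, the selected feature $J$ satisfies
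$$\Pr(J=j)\ge\frac{\phi_j^S-2\xi}{r(S)+2\xi}. \tag{5}$$
Theorem 1, (4) and $r(S\cup A)\le r(A)$ imply
$$\mathrm E[a_J]\ge\frac{r(S)-r(A)-2\Gamma k\xi}{(1+\eta)(r(S)+2\xi)}\ge\alpha:=\frac{\delta}{(1+\delta)(1+\eta)} .$$
The last inequality is equivalent to $r(S)\ge(1+\delta)(r(A)+2\Gamma k\xi)+2\delta\xi$, which holds before time $\tau$.

No feature is selected twice, so the total weight collected is at most $W$. Thus $\alpha\,\mathrm E\tau\le W$, which proves the first claim.

For the second, $e^{-a}\le1-a/2$ on $[0,1]$, so $\mathrm E e^{-a_J}\le e^{-\alpha/2}$. Hence $\exp(\alpha t/2-\sum_{j\in S_t}a_j)$, stopped at $\tau$, is a supermartingale. It follows that $\mathrm Ee^{\alpha\tau/2}\le e^W$, and Markov's inequality finishes the proof. $\square$

With exact evaluations, take $\delta=\Gamma$ and return the best set on the path. Its expected value in (1) is at most $(1+\Gamma)(r(A)+\lambda k)$. If $A$ contains all the true moderators, so that $r(A)=0$, letting $\delta\to\infty$ shows that zero excess error is reached within $\Gamma k$ rounds in expectation.

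### 4.3 The general case: dense dependence

The sum defining $\eta$ may be large when every pair of features is weakly dependent, or when the covariance of $X$ varies with all of $Z$. We say that the data have *concurvity at most $K$*, where $K\ge1$, if for all $g\in H_{[m]}$ and all $S,T$,
$$\|g-P_{S\cap T}g\|^2\le K\big(\|g-P_Sg\|^2+\|g-P_Tg\|^2\big). \tag{6}$$
In words, whatever can be predicted well from each of two sets can be predicted well from their intersection.

For independent features and constant $\mathrm E[XX^\top\mid Z]$, submodularity gives $K=1$. Each term of (6) is a squared distance to a subspace, so the condition survives a change to an equivalent norm. In particular, $K$ grows by at most a factor $\kappa$ in each of the following cases:

- The law of $Z$ is reweighted by an arbitrary function with values in $[1,\kappa]$.
- The matrix $\mathrm E[XX^\top\mid Z]$, instead of being constant, varies arbitrarily with eigenvalues in $[1,\kappa]$.

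Condition (6) also follows from the block factorization proved in [5] for dense high-temperature spin systems. It excludes duplicated features, so this section complements Theorem 2.

**Theorem 3.** *Assume (6) and exact evaluations. For an integer $n\ge1$, let $\tau$ be the first $t$ with $r(S_t)\le2(4K)^n\,r(A)$. Then*
$$\mathrm E\tau\le C_K(4K)^n\,k^{1+\log_2(2K)/n},\qquad C_K=3(2K)^{5+\log_2K}.$$

*Proof.* Put $D=4K$ and $\ell=\lceil\log_2(D(2k)^{1/n})\rceil$. Fix $S$ with $r(S)>2D^nr(A)$. We bound from below the probability that the next feature lies in $A'=A\setminus S$.

*Choosing a scale.* The function $U(q)=\mathrm E\,r(S^{(q)})$ is nondecreasing and has $U(1)=r(S)$. Since $S^{(q)}\supseteq A$ except with probability at most $qk$,
$$U(q)\le r(A)+qk\,r(S).$$
Let $q_s=2^{-\ell s}$. Then $q_n\le1/(2kD^n)$, so $U(q_n)\le D^{-n}r(S)$. Take the least $s\ge1$ with $U(q_s)\le D^{-s}r(S)$, and put $b=D^{-s}r(S)$. We have $s\le n$ and
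$$U(q_s)\le b,\qquad U(q_{s-1})\ge4Kb,\qquad r(A)\le b/2 .$$

*Coupling several sets.* Fix $q\in[q_s/2,q_s]$ and let $L=2^{\ell+1}$. We construct $T_1,\dots,T_L$, each distributed as $S^{(q)}$. They agree outside $A'$. Each $i\in A'$ receives an independent uniform point of the circle $\mathbb R/\mathbb Z$, and is omitted from $T_h$ when this point lies in the arc $[(h-1)q,hq)$. The intersection $T_*=\bigcap_hT_h$ omits the members of $A'$ independently with probability $q_*=\min(1,Lq)\ge q_{s-1}$.

*The intersection has large error.* The set $T_*\cap(S\cup A)$ can be coupled to be a subset of $S^{(q_*)}$. Applying (6) to $F$ gives
$$4Kb\le\mathrm E\,r\big(T_*\cap(S\cup A)\big)\le K\big(\mathrm E\,r(T_*)+r(A)\big).$$
Since $\mathrm E\,r(T_1)=U(q)\le b$, we obtain
$$\mathrm E[r(T_*)-r(T_1)]\ge2b. \tag{7}$$

*Charging this error to $A'$.* Apply (6) to $g=P_{T_1}F$ along a binary tree of depth $\ell+1$. Since $P_{T_h}F\in H_{T_h}$,
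$$r(T_*)-r(T_1)=\|g-P_{T_*}g\|^2\le K^{\ell+1}\sum_{h=1}^L\|P_{T_1}F-P_{T_h}F\|^2 .$$
Condition on the common part outside $A'$. The vectors $P_{T_h}F$ then have the same law, and we call their mean $M$. The Efron–Stein inequality, applied to the independent indicators of $i\in T_1$ for $i\in A'$, gives
$$\mathrm E\|P_{T_1}F-P_{T_h}F\|^2\le4\,\mathrm E\|P_{T_1}F-M\|^2\le4q\,\Phi(q),$$
where $\Phi(q)=\sum_{i\in A'}\mathrm E\|\nabla_i^{S^{(q)}}F\|^2$. This step uses independence of the algorithm's choices only, and none among the features.

Together with (7), this gives $\Phi(q)\ge b/(2q(2K)^{\ell+1})$. Integrating over $[q_s/2,q_s]$ and using (2),
$$\sum_{i\in A'}\phi_i^S\ge\frac{b\ln2}{2(2K)^{\ell+1}}\ge\frac{r(S)}{3D^n(2K)^{\ell+1}} .$$
By (5), every round before $\tau$ selects a member of $A$ with probability at least $1/(3D^n(2K)^{\ell+1})$. This can happen at most $k$ times, so $\mathrm E\tau\le3kD^n(2K)^{\ell+1}$. Finally, $\ell+1\le5+\log_2K+(\log_2k)/n$. $\square$

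A large constant $n$ gives $O(k^{1+\gamma})$ features and a constant factor in the error. Taking $n=\lceil\sqrt{\log_2 2k}\,\rceil$ shows that the best set on the path approximates (1), in expectation, within $\exp(O_K(\sqrt{\log 2k}))$, where $k$ is the size of an optimal set.

## 5 Hardness Results

### 5.1 A constant loss is necessary under dense dependence

The factor $1+\delta$ of Theorem 2 cannot be obtained from (6) alone.

**Proposition 1.** *Fix $K>1$ and let $m\to\infty$ through odd integers. Consider a randomized algorithm that accesses the data only through at most $2^{m^{0.1}}$ evaluations with error $\xi=2^{-m^{0.1}}$. There are an instance of concurvity at most $K$ and a valid evaluator such that:*

- *some set $A$ of size $\lceil m^{0.9}\rceil$ has $r(A)\le4K/(K+1)^2+o(1)$;*
- *with probability $1-o(1)$, the output $S$ has $r(S)\ge1-|S|/m-o(1)$.*

The proof is in the Appendix. Thus even $|A|^{1.1}$ features do not allow an error factor below $(K+1)^2/(4K)$.

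### 5.2 A sharp threshold for Ising features

Fix an integer $\Delta\ge3$ and a rational $\beta>0$, and put $\theta=(\Delta-1)\tanh\beta$. A *$(\Delta,\beta)$-model* is a distribution
$$\mu(z)\propto\exp\Big(\sum_{ij\in E}J_{ij}z_iz_j+\sum_ih_iz_i\Big),\qquad z\in\{\pm1\}^m,$$
where the graph has maximum degree at most $\Delta$ and $|J_{ij}|\le\beta$. The input consists of the parameters of such a model, an integer $k\ge1$, and a circuit computing $y\in\{\pm1\}$ from $Z$. We take $X\equiv1$, so $r=f$.

**Theorem 4.**

*(a) Suppose $\theta<1$. For $\delta,\varepsilon\in(0,1]$, a randomized algorithm running in time polynomial in the input length and $1/\varepsilon$ finds, with probability at least $0.9$, a set $S$ with*
$$|S|=O\Big(\frac{k}{\delta(1-\theta)^2}\Big),\qquad f(S)\le(1+\delta)\min_{|A|\le k}f(A)+\varepsilon .$$

*(b) Suppose $\theta>1$. There is $c>0$ such that, unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm distinguishes between these two cases:*

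- *some set of at most $k$ features has $f\le0.01$;*
- *every set of at most $m^ck$ features has $f\ge0.99$.*

*This holds even if the input includes a sampler for $\mu$ with total variation error at most $e^{-m^c}$.*

We need one lemma for each side. Both are proved in the Appendix.

**Lemma 2.** *If $\theta<1$, then $\eta(A)\le\frac{3}{2(1-\theta)}$ for every $A$. Every conditional law of $\mu$ given a partial assignment can be sampled to total variation error $\zeta$ in time polynomial in the input length and $1/\zeta$.*

**Lemma 3.** *Suppose $\theta>1$. Let $\mathcal P$ be a quadratic polynomial on $\{\pm1\}^N$ with coefficients $O(N)$ and nonnegative integer values. Let $\nu$ be uniform on its zero set, assumed nonempty. In randomized polynomial time, with success probability at least $3/4$, one can construct a $(\Delta,\beta)$-model $\mu$ whose features form $N$ blocks, each with an efficiently computable label in $\{\pm1\}$. It is within total variation distance $O(1/N)$ of a law $\tilde\mu$ under which:*

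1. *the labels have law $\nu$;*
2. *given the labels, the blocks are independent, and the law of each depends only on its own label;*
3. *each label equals the majority of $O(\log N)$ specified features, except with probability $N^{-2}$.*

*Given a sampler for $\nu$, one can sample $\mu$ in polynomial time with error $O(e^{-N})$.*

*Proof of Theorem 4.* (a) Let $\Gamma=O((1-\theta)^{-2})$ be the value given by the bound in Lemma 2, and set $\xi=\varepsilon/(8\Gamma k)$. The conditional sampler produces the matched pairs of Section 3.1. In polynomial time we can therefore make all evaluations $\xi$-accurate with probability $0.99$. Apply Theorem 2 with $\zeta=0.01$.

(b) We use the polynomial hardness of binary syndrome decoding ([16]; see [9]). Given $v_0,v_1,\dots,v_n\in\mathbb F_2^p$ and $k_0\le n$, it is NP-hard to distinguish whether $v_0$ is a sum of at most $k_0$ of $v_1,\dots,v_n$, or is not a sum of at most $L=\lfloor n^{1/200}k_0\rfloor$ of them. We may assume $k_0\ge1$, $p\le n+1$ and that all the vectors are nonzero.

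We build a circuit of XOR gates, using the sharing idea of private circuits [11]. Its inputs are independent uniform vectors $u^1,\dots,u^L\in\mathbb F_2^p$. For each $\ell$, a separate subcircuit computes all the forms $\langle v_i,u^\ell\rangle$, $i\ge1$, from $u^\ell$. We call its wires, including its inputs, *private to $\ell$*. The remaining wires compute the partial sums $\langle v_i,u^1+\dots+u^\ell\rangle$ for $i\ge1$ and $2\le\ell\le L$. The target is
$$y=(-1)^{\langle v_0,\,u^1+\dots+u^L\rangle}.$$

In the first case, $y$ is determined by at most $k_0$ wires. In the second case, $y$ is uniform and independent of every set of fewer than $L$ wires. Otherwise its linear form would lie in their span. Choose $\ell$ with no private wire in the set, and put $u^{\ell'}=0$ for all $\ell'\ne\ell$. Each chosen wire becomes $0$ or some $\langle v_i,u^\ell\rangle$. Then $v_0$ is a sum of fewer than $L$ of the $v_i$, a contradiction.

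For each gate with inputs $x,x'$ and output $o$, add a carry bit $d$ and the penalty $(x+x'-o-2d)^2$. It vanishes exactly when $o=x\oplus x'$ and $d=xx'$. Let $\mathcal P$ be the total penalty, written in $\pm1$ variables. Pad with free bits if necessary, so that the number of bits satisfies $n\le N\le\mathrm{poly}(n)$. Then $\nu$ is obtained by evaluating the circuit on uniform inputs. Apply Lemma 3, and compute $y$ from the labels of the input blocks.

We first work under $\tilde\mu$. In the first case, $k=O(k_0\log N)$ features determine $y$ except with probability $O(1/N)$. In the second case, a set $S$ of fewer than $L/2$ features meets fewer than $L/2$ blocks. Their labels are functions of free bits and fewer than $L$ wires. Hence $Z_S$ is independent of $y$, and $f(S)=1$.

Optimal predictors take values in $[-1,1]$, so passing from $\tilde\mu$ to $\mu$ changes every $f(S)$ by $O(1/N)$. Since $m\le\mathrm{poly}(n)$, we have $m^ck<L/2$ and $O(e^{-N})\le e^{-m^c}$ for some $c>0$ and all large $n$. A distinguishing algorithm would give $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$. $\square$

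## 6 Conclusion

Efficient moderator selection needs neither independence nor submodularity. One randomized forward selection rule, which sees only fitting errors, is nearly optimal under summable dependence and gives a subpolynomial approximation under bounded concurvity. Both results allow continuous features and interactions of every order. For Ising features the rule succeeds throughout the uniqueness regime, and beyond it no efficient method succeeds in the worst case unless $\mathrm{NP}=\mathrm{RP}$. We have not settled the critical case $\theta=1$, the best power of $\eta$ in Theorem 2, or whether the factor $k^{o(1)}$ under bounded concurvity can be removed.

## References

[1] M. Azadkia and S. Chatterjee. A simple measure of conditional dependence. *Annals of Statistics*, 2021.

[2] E. Blais, C. Canonne, T. Eden, A. Levi, and D. Ron. Tolerant junta testing and the connection to submodular optimization and function isomorphism. In *SODA*, 2018.

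[3] A. Blum, L. Hellerstein, and N. Littlestone. Learning in the presence of finitely or infinitely many irrelevant attributes. *Journal of Computer and System Sciences*, 1995.

[4] J.-Y. Cai, A. Galanis, L. A. Goldberg, H. Guo, M. Jerrum, D. Štefankovič, and E. Vigoda. #BIS-hardness for 2-spin systems on bipartite bounded degree graphs in the tree non-uniqueness region. *Journal of Computer and System Sciences*, 2016. arXiv:1311.4451.

[5] P. Caputo, Z. Chen, and D. Parisi. Factorizations of relative entropy using stochastic localization. arXiv:2503.19419, 2025.

[6] S. Cohen, G. Dror, and E. Ruppin. Feature selection via coalitional game theory. *Neural Computation*, 2007.

[7] A. Das and D. Kempe. Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection. In *ICML*, 2011.

[8] D. Fryer, I. Strümke, and H. Nguyen. Shapley values for feature selection: the good, the bad, and the axioms. *IEEE Access*, 2021.

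[9] S. Gao. Mathematics and efficiency of Song's CVP hardness reduction. arXiv:2610.39211, 2026.

[10] H. Guo and M. Jerrum. Random cluster dynamics for the Ising model is rapidly mixing. *Annals of Applied Probability*, 2018.

[11] Y. Ishai, A. Sahai, and D. Wagner. Private circuits: securing hardware against probing attacks. In *CRYPTO*, 2003.

[12] V. Iyer, A. Tal, and M. Whitmeyer. Junta distance approximation with sub-exponential queries. arXiv:2106.00287, 2021.

[13] B. K. Natarajan. Sparse approximate solutions to linear systems. *SIAM Journal on Computing*, 1995.

[14] A. B. Owen. Sobol' indices and Shapley value. *SIAM/ASA Journal on Uncertainty Quantification*, 2014.

[15] R. Peyre. Tensorizing maximal correlations. arXiv:1004.1602, 2010.

[16] OpenAI. Research report, 2026, Chapter 7, Corollary 15, as cited in [9].

[17] A. Risteski and T.-D. Vuong. A computational phase transition for learning-to-sample from Ising models. arXiv:2605.24752, 2026.

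[18] L. S. Shapley. Cores of convex games. *International Journal of Game Theory*, 1971.

[19] A. Sly. Computational transition at the uniqueness threshold. In *FOCS*, 2010.

[20] E. Song, B. L. Nelson, and J. Staum. Shapley effects for global sensitivity analysis: theory and computation. *SIAM/ASA Journal on Uncertainty Quantification*, 2016.

[21] D. Weitz. Counting independent sets up to the tree threshold. In *STOC*, 2006.

[22] J. Wang and J. Yao. AM221 Final Project Report. Harvard University.

[23] C. Zheng and G. Raskutti. MinShap: a Shapley-based framework for feature redundancy. arXiv:2604.15107, 2026.

## Appendix

### Proof of Lemma 1

Put $T_i=(T-j)\cup[i]$ and $e_i=\nabla_j^{T_i}g$. Then $e_0=\nabla_j^Tg$. Also $e_k=0$, because $g\in H_{S\cup A}\subseteq H_{T_k}$. Write $d_i^-=d_i(T-j)$ and $d_i^+=d_i(T+j)$.

Suppose $i\notin T$. Adding $i$ and $j$ to $T_{i-1}$ in the two possible orders gives
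$$d_i^-+e_i=e_{i-1}+d_i^+ .$$
Let $\Pi_i=\nabla_i^{T_{i-1}}$ and $\Pi_j=\nabla_j^{T_{i-1}}$, so that $\|\Pi_i\Pi_j\|=\|\Pi_j\Pi_i\|\le\rho_{ij}$. The projection $\Pi_j$ fixes $e_{i-1}$ and annihilates $d_i^+$. The projection $\Pi_i$ fixes $d_i^-$ and annihilates $e_i$. Applying each of them to the identity gives
$$\|e_{i-1}\|\le\rho_{ij}\|d_i^-\|+\|e_i\|,\qquad \|d_i^-\|\le\rho_{ij}\|e_{i-1}\|+\|d_i^+\| .$$
Both inequalities also hold for $i\in T$, where $e_i=e_{i-1}$ and $d_i^\pm=0$.

If $j\notin T$, summing the first inequality over $i$ proves the lemma. If $j\in T$, substitute the second into the first:
$$(1-\rho_{ij}^2)\|e_{i-1}\|\le\rho_{ij}\|d_i^+\|+\|e_i\| .$$
Iterate this, and use $\prod_{i\in A}(1-\rho_{ij}^2)\ge1-c_j^2\ge\frac34$. $\square$

### Proof of Proposition 1

Let $\gamma=(K-1)/(K+1)$, $G=\sum_iz_i$, $y=\operatorname{sign}G$ and $u=y\,\mathbf 1\{|G|>m^{0.4}\}$. Choose $A$ uniformly among sets of size $\lceil m^{0.9}\rceil$, and put $\chi_A=\prod_{i\in A}z_i$. Take $X\equiv1$, and give $Z$ a density proportional to $1+\gamma\chi_Au$ on the uniform cube. The ratio of its extreme values is at most $K$, so (6) holds.

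By Parseval's identity, a symmetric function of $n$ signs that is bounded by $1$ has level-$d$ Fourier coefficients of size at most $\binom nd^{-1/2}$. For $d\le n/2$ this is at most $2^{-d/2}$. Hence the normalizing constant is $1+O(2^{-|A|/2})$, and $\mathrm E[y\chi_A]=\gamma-o(1)$. The predictor $\gamma\chi_A$ gives $r(A)\le1-\gamma^2+o(1)$, which is the first claim.

Let $r_{\rm unif}$ be the error under the uniform law. Fix $S$ and put $n=m-|S|$.

If $n\le m^{0.4}/2$, then on every stratum of $Z_S$ either $y$ is constant or $u$ vanishes identically. So $r(S)$ and $r_{\rm unif}(S)$ differ only through the normalizing constant.

If $n>m^{0.4}/2$, then $d=|A\setminus S|$ lies in $[m^{0.3}/4,\,n/2]$ except with probability $e^{-\Omega(m^{0.3})}$. In that event the uniform conditional means of $\chi_Au$ and $\chi_Auy$ given $Z_S$ have size at most $2^{-d/2}$. Hence $|r(S)-r_{\rm unif}(S)|=O(2^{-d/2})$.

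Let the evaluator return $r_{\rm unif}(S)$ whenever this answer is valid, and $r(S)$ otherwise. When the algorithm is run against $r_{\rm unif}$, its queries and output are independent of $A$. By a union bound, with probability $1-o(1)$ all of them satisfy $|r-r_{\rm unif}|\le\xi$, so the two runs coincide. Under the uniform law $y$ is symmetric and has mean zero, so its Fourier expansion gives $r_{\rm unif}(S)\ge1-|S|/m$. Averaging over $A$ yields a fixed hard instance. $\square$

### Proof of Lemma 2

Conditioning deletes vertices and changes fields, so it suffices to obtain bounds that are uniform in the fields. We use Weitz's recursion [21]. Define $\ell_i$ by $\mathrm EZ_i=\tanh\ell_i$, and let $i_1,\dots,i_d$ be the neighbors of $i$. Changing the fields that $i$ exerts on its neighbors from $-J_{ii_s}$ to $+J_{ii_s}$, one at a time, gives
$$\ell_i=h_i+\sum_{s=1}^d\operatorname{artanh}\big(\tanh J_{ii_s}\,\tanh\ell^{(s)}_{i_s}\big).$$
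Here $\ell^{(s)}$ refers to the model without $i$ in which the field at $i_t$ is shifted by $+J_{ii_t}$ for $t<s$ and by $-J_{ii_t}$ for $t>s$. Each summand is $\tanh\beta$-Lipschitz in $\ell^{(s)}_{i_s}$. By induction on the number of vertices,
$$\frac{|\operatorname{Cov}(Z_i,Z_j)|}{\operatorname{Var}Z_i}=\Big|\frac{\partial\ell_i}{\partial h_j}\Big|\le w_{ij}:=\sum_{\pi}(\tanh\beta)^{|\pi|},$$
where $\pi$ ranges over self-avoiding paths from $i$ to $j$ in the original graph. Multiplying this bound by its counterpart with $i,j$ exchanged gives $\rho_{ij}\le w_{ij}$. Counting paths,
$$\sum_{j\ne i}w_{ij}\le\frac{\Delta\tanh\beta}{1-\theta}\le\frac3{2(1-\theta)} .$$

Truncating the recursion at depth $D$ takes $O(\Delta^D)$ operations and changes $\ell_i$ by $O(\theta^D)$. Taking $D=O(\log(m/\zeta))$ and sampling the coordinates one at a time proves the second claim. $\square$

### Proof of Lemma 3

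We assume that $N$ is large, and we use the following gadget.

> For $\theta>1$ there is an efficiently approximable $b\in(0,1)$ with this property. For every $n$, one can construct in time $\mathrm{poly}(n)$, with success probability at least $3/4$, a bipartite graph $G$ of maximum degree at most $\Delta$ with $n$ terminals of degree at most $\Delta-1$. Under the zero-field model $\mu_G$ with all couplings $-\beta$, the law of the terminals is pointwise at most $2\max(Q^+,Q^-)$. Here $Q^\pm$ is the law of independent signs with mean $\pm b$.

This follows from [4, Lemma 9] with parameters $(e^{-2\beta},e^{-2\beta},1,\Delta)$, keeping only the positive terminals. The two means are opposite by spin-flip symmetry.

*Construction.* Let $t=N^{15}$ and $n=2Nt+1$. Each block is a copy of $G$, and its label is the majority of its terminals. Under $\mu_G$ the label is exactly uniform. When the majority is $\sigma$, the larger of $Q^+$ and $Q^-$ is $Q^\sigma$. So given the label $\sigma$, the law of the terminals is at most $4Q^\sigma$.

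For $s\in\{\pm1\}^N$, let $\mu_s$ be the law of independent blocks conditioned to have labels $s$. Put $\tilde\mu=\mathrm E_{s\sim\nu}\,\mu_s$. Properties 1 and 2 hold by definition, and property 3 follows from Hoeffding's inequality.

Write $-2N\mathcal P(s)$ as a constant plus
$$H(s)=\sum_vh_vs_v+\sum_{v<w}J_{vw}s_vs_w ,$$
with coefficients $O(N^2)$. In block $v$, choose distinct terminals $z_{v,w,p}$ for $w\in[N]$ and $p\in[t]$. Define
$$\tilde H(z)=\frac1t\sum_{p=1}^t\Big(\sum_v\frac{h_v}{b}z_{v,v,p}+\sum_{v<w}\frac{J_{vw}}{b^2}z_{v,w,p}z_{w,v,p}\Big),\qquad \mu\propto e^{\tilde H}\mu_G^{\otimes N},$$
with $b$ rounded to precision $N^{-6}$. Each terminal receives at most one new edge, with coupling $O(N^2/t)\le\beta$. Thus $\mu$ is a $(\Delta,\beta)$-model.

*Comparison with $\tilde\mu$.* Let $s(z)$ be the label vector, and put $D(z)=\tilde H(z)-H(s(z))$. Under $\bigotimes_vQ^{s_v}$, the variable $\tilde H$ is an average of $t$ independent terms of size $O(N^4)$ and mean $H(s)+O(N^{-2})$. Hoeffding's inequality gives
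$$\mu_s(|D|>1/N)\le4^Ne^{-\Omega(N^5)} .$$
Since $|D|=O(N^4)$ everywhere,
$$\mathrm E_{\mu_s}\big[(1+e^D)\mathbf 1\{|D|>1/N\}\big]\le e^{-N^4}\qquad\text{for every }s .$$
In particular, $\mathrm E_{\mu_s}e^D=1+O(1/N)$. Because the labels are uniform under $\mu_G^{\otimes N}$,
$$\mu(z)\propto e^{-2N\mathcal P(s(z))}\,e^{D(z)}\,\mu_{s(z)}(z).$$
The labels with $\mathcal P\ge1$ therefore have total mass $O(2^Ne^{-2N})$. Outside a set of mass $O(e^{-N})$ under both laws, $\mu$ is proportional to $e^D\tilde\mu$ with $|D|\le1/N$. This gives total variation distance $O(1/N)$.

*Sampling.* Flipping the spins on one side of $G$ turns $\mu_G$ into a zero-field ferromagnet. It can be sampled to error $\zeta$ in time polynomial in $|G|$ and $\log(1/\zeta)$ [10]. Draw $s\sim\nu$, sample each block, and flip the whole block if its label differs from $s_v$. This samples $\tilde\mu$. Accept the result with probability $\min(1,e^{D-1})$. The overall acceptance probability is at least $1/4$, so $O(N)$ attempts produce a sample within $O(e^{-N})$ of $\mu$. $\square$
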